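# How Many Variables Can Be Relevant to an Explanation in a Bayesian Network?

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Most Frugal Explanation heuristic for MAP rests on the empirical premise that few intermediate variables are relevant. The relevance of a variable is the fraction of assignments to the other intermediate variables under which it can change the best explanation. We ask when this premise is a theorem, allowing arbitrary probability tables and breaking ties by a fixed order. Consider a network with $N$ nodes, $k$ explanation variables, and at most $c$ values per variable. If its treewidth after absorbing the evidence is $t$, then at most $8c^{2t+2}k\ln c/\tau^2$ variables have relevance $\tau$ or more, however large $N$ is. For fixed $c$, $k\ge t\ge1$ and $\tau\le1/4$, this is optimal within a factor $O(t)$. If instead $c$ and the in-degree $d\ge2$ are fixed, the largest possible total relevance is $(2\lfloor d^2/4\rfloor+o(1))N/\log_c(N/k)$, as $N/k\to\infty$ with $k\ge\log_cN$. Finally, marginalizing over $s$ intermediate variables can make others relevant. For fixed $t$, $c$ and $\tau$, their number is still bounded independently of $N$, but it can be exponential in $k$ when $s=k+1$.

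*Keywords:* Bayesian Abduction, Most Frugal Explanation, Relevance, Treewidth, Influence of Variables

## 1. Introduction

Abduction in a Bayesian network is usually formalized as the MAP problem: find the assignment to the explanation variables that is most probable given the evidence [16]. The problem is intractable, partly because all remaining *intermediate* variables must be summed out [15]. Kwisthout's Most Frugal Explanation (MFE) heuristic [11] sums out only those that are deemed relevant, and lets sampled assignments to the others vote. To make relevance precise, he defined the *intrinsic relevance* of a variable as the fraction of assignments to the other intermediate variables under which it can change the best explanation.

The heuristic is frugal only if few variables are relevant. That premise has been supported by experience [5, 11]. Kwisthout and Schroeder [13] found few relevant variables in benchmark queries with small explanation sets, and a larger proportion when more variables had to be explained. Related work on MAP-independence studies how to find relevant variables and use them to justify an explanation [12, 18]. To our knowledge, none of this work asks how many variables *can* be relevant when the probability tables are chosen adversarially.

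The closest results concern Boolean functions. In a strictly positive binary network of in-degree $d$, the comparison of two explanations is a polynomial threshold function of degree at most $d$ in the intermediate variables (cf. [19]). Kane [9] bounded the total influence of such functions, and Kim, Maldonado and Wellens [10] sharpened the bound for quadratics on sparse graphs. A recent preprint [14] gives the asymptotically optimal bound $8d\sqrt n$ for $n$ variables. Applied to all pairs out of $m$ candidate explanations, it shows that $O(d^2m^4/\tau^2)$ variables have relevance at least $\tau$. With $k$ binary explanation variables, however, $m=2^k$. The estimate is then exponential in $k$, and says nothing about a network with $N$ nodes once $k\ge\frac14\log_2N$. Bounding the region of each explanation separately, as in [8], also loses a factor $m$. Neither argument applies after marginalization.

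We prove the following for arbitrary probability tables, with at most $c$ values per variable and with ties broken by a fixed order.

1. For bounded treewidth and cardinality, $O(k/\tau^2)$ variables have relevance at least $\tau$. This order is optimal for $\tau\le1/4$ (Theorem 6).
2. For fixed $c$ and fixed in-degree $d\ge2$, the maximum total relevance is $(2\lfloor d^2/4\rfloor+o(1))N/\log_c(N/k)$, as $N/k\to\infty$ with $k\ge\log_cN$ (Theorem 7).
3. For bounded treewidth and cardinality, after any $s\ge1$ intermediate variables are summed out, $O(m^4s/\tau^2)$ of the others have relevance at least $\tau$. Both the linear growth in $s$ and an exponential growth in $k$ are unavoidable (Theorems 9 and 10).

Section 2 introduces notation, a running example, and our tools. Section 3 treats intrinsic relevance, and Section 4 treats relevance after marginalization. Section 5 concludes. One lemma on Boolean functions is proved in the Appendix.

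## 2. Preliminaries

This section defines relevance, describes a family of networks in which many variables are relevant, and relates relevance to influence.

### 2.1. Bayesian networks and relevance

A *query* consists of a discrete Bayesian network, a partition of its variables into evidence variables $\mathbf E$, explanation variables $\mathbf H\ne\varnothing$ and intermediate variables $\mathbf I$, and an assignment $\mathbf e$ to $\mathbf E$. Every variable has at least two values. We write $\Omega(\mathbf X)$ for the set of assignments to $\mathbf X$.

The *interaction graph* $G$ has vertex set $\mathbf H\cup\mathbf I$, with two variables adjacent if they occur in a common conditional probability table (CPT). It is the moral graph with the evidence deleted, so its treewidth is at most that of the network. Neighbors and independent sets always refer to $G$. Table 1 lists the parameters.

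| Parameter | Description |
|---|---|
| $N$ | Number of nodes, including the evidence nodes |
| $k$ | Number of explanation variables |
| $c$ | Bound on the number of values of a variable |
| $m$ | Number of candidate explanations, so $2^k\le m\le c^k$ |
| $t$ | Bound on the treewidth of $G$ (see [3]) |
| $d$ | Bound on the in-degree of the network |
| $s$ | Number of intermediate variables that are summed out |

Table 1: Parameters of a query.

Partition $\mathbf I$ into a set $\mathbf I^+$ that is summed out and a set $\mathbf I^-$ that is sampled. Given $\mathbf i\in\Omega(\mathbf I^-)$, the *score* of $\mathbf h\in\Omega(\mathbf H)$ is $\Pr(\mathbf h,\mathbf i,\mathbf e)$. We add a candidate $\bot$ with score $0$, and fix any linear order of the $m+1$ candidates that starts with $\bot$. The *vote* of $\mathbf i$ is the first candidate of maximum score. Thus the vote is $\bot$ exactly when $\Pr(\mathbf i,\mathbf e)=0$, and every other vote has positive score. MFE asks for the explanation with the most votes.

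**Definition 1.** For $X\in\mathbf I^-$, let $\mathcal R(X\mid\mathbf I^+)$ be the fraction of assignments to $\mathbf I^-\setminus\{X\}$ under which the vote is not a constant function of $X$. The *intrinsic relevance* of $X$ is $\mathcal R(X)=\mathcal R(X\mid\varnothing)$. For $0<\tau\le1$, we call $X$ *$\tau$-relevant* if $\mathcal R(X)\ge\tau$. The *total relevance* is $\sum_{X\in\mathbf I}\mathcal R(X)$.

When best explanations are unique, $\mathcal R(X)$ is exactly the quantity of [11, Definition 4]. They are unique in all our lower-bound constructions.

### 2.2. The counter network

We specify queries by nonnegative factors, using virtual evidence [16]. The variables in $\mathbf H\cup\mathbf I$ are uniformly distributed roots. For each factor we add a binary evidence node, observed to be true. Its parents are the arguments of the factor, and its probability of being true is proportional to the factor. Then $\Pr(\mathbf h,\mathbf i,\mathbf e)$ is proportional to the product of the factors.

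**Example 2.** The *counter* $\mathcal C(b,n)$ has explanation variables $H_1,\dots,H_b$ with values $0,\dots,c-1$, and intermediate variables $X_1,\dots,X_n$ with values $0,1$. Put
$$L=c^b,\qquad J=\sum_{l=1}^bc^{l-1}H_l,\qquad \sigma=\sum_{i=1}^nX_i .$$
Choose the integer $r$ so that $r,\dots,r+L-2$ are $L-1$ integers nearest to $(n-1)/2$. The product of the factors is
$$2^{-2rJ-J^2}\prod_{l,i}2^{2c^{l-1}H_lX_i}=2^{(\sigma-r)^2}\,2^{-(J-(\sigma-r))^2}. \tag{1}$$
The first term on the left splits into at most $b^2$ factors on one or two explanation variables. No two $X_i$ are adjacent, so the treewidth is at most $b$.

The vote is the unique $J\in\{0,\dots,L-1\}$ nearest to $\sigma-r$. Hence $X_i$ changes the vote exactly when $\sigma-X_i\in\{r,\dots,r+L-2\}$. It follows that
$$\mathcal R(X_i)\ge1-\frac{n}{(L-1)^2}
\qquad\text{and}\qquad
\mathcal R(X_i)\ge\min\Big\{\frac34,\frac{L}{8\sqrt n}\Big\}. \tag{2}$$
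Indeed, $\sigma-X_i$ is binomial with mean $(n-1)/2$ and variance below $n/4$. The window contains all integers at distance less than $(L-1)/2$ from the mean, so Chebyshev's inequality gives the first bound. For the second, at most $3\sqrt n$ integers lie at distance less than $\sqrt n$ from the mean, and they carry probability at least $3/4$. The window consists of $L-1\ge L/2$ most probable integers, which gives the bound.

In particular, for $\tau\le1/4$ the choice
$$n=\big\lfloor (L/8\tau)^2\big\rfloor\ \ge\ L^2/(128\tau^2) \tag{3}$$
makes all $n$ intermediate variables $\tau$-relevant.

### 2.3. Influence and information

For a function $f$ on $\{0,1\}^n$, the *influence* $\operatorname{Inf}_i(f)$ is the probability that flipping coordinate $i$ of a uniformly random $x$ changes $f(x)$.

Let $\mathbf S=\{X_1,\dots,X_n\}\subseteq\mathbf I^-$. A *restriction to $\mathbf S$* fixes the variables in $\mathbf I^-\setminus\mathbf S$ and selects two values $a_i^0,a_i^1$ of each $X_i$, possibly equal. Setting $X_i=a_i^{x_i}$ turns the vote into a function $f$ on $\{0,1\}^n$. In a *random restriction*, all these values are uniform and independent.

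**Lemma 3.** *For a random restriction, $\mathcal R(X_i\mid\mathbf I^+)\le c\,\mathbb E[\operatorname{Inf}_i(f)]$.*

*Proof.* For uniform $x$, the resulting assignment to $\mathbf I^-\setminus\{X_i\}$ is uniform and independent of $(a_i^0,a_i^1)$. Suppose the vote depends on $X_i$ under this assignment. Then, whatever $a_i^0$ is, at least one of the at most $c$ choices of $a_i^1$ gives a different vote. □

We use natural logarithms for information quantities, and write MI for mutual information and TV for total variation distance. We need two standard facts [4]. Pinsker's inequality states that $D(P\|Q)\ge2\operatorname{TV}(P,Q)^2$. Furthermore, if $x_1,\dots,x_n$ are independent and $F$ takes at most $q$ values, then
$$\sum_i\operatorname{MI}(x_i;F)\le\operatorname{MI}(x_1,\dots,x_n;F)\le\ln q. \tag{4}$$

## 3. Intrinsic Relevance

Throughout this section $\mathbf I^+=\varnothing$. It is known that few independent inputs can each have a large effect on the *distribution* of an outcome [1]. This alone does not bound relevance: every input of the parity function always changes the outcome, and none changes its distribution. We show that such cancellation is limited for a variable with few neighbors in $\mathbf H$.

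### 3.1. Non-adjacent variables

Let $\mathbf S=\{X_1,\dots,X_n\}\subseteq\mathbf I$ be an independent set whose members each have at most $b$ neighbors in $\mathbf H$. The first lemma uses the exchange argument known in mechanism design as weak monotonicity (see [17]). What matters here is that the number of ranks does not depend on $m$.

**Lemma 4.** *Let $f$ be the vote under any restriction to $\mathbf S$. For each $i$ there is a map $\rho_i:\Omega(\mathbf H)\cup\{\bot\}\to\{0,\dots,c^b\}$ with the following property. If $x'$ arises from $x$ by changing $x_i$ from $0$ to $1$, and $f(x')\ne f(x)$, then $\rho_i(f(x'))>\rho_i(f(x))$.*

*Proof.* No CPT contains two members of $\mathbf S$, so the score of $\mathbf h$ has the form
$$\lambda(\mathbf h)\prod_{j=1}^nw_j(\mathbf h,x_j),$$
where $w_j$ is the product of the CPTs that contain $X_j$. Define
$$\theta_i(\mathbf h)=\frac{w_i(\mathbf h,1)}{w_i(\mathbf h,0)+w_i(\mathbf h,1)} .$$
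Set $\theta_i(\mathbf h)=1/2$ if the denominator vanishes, and set $\theta_i(\bot)=1/2$. Since $w_i$ depends on at most $b$ explanation variables, $\theta_i$ takes at most $c^b+1$ values. Let $\rho_i$ number these values in increasing order, starting from $0$.

Let $\mathbf h=f(x)$ and $\mathbf h'=f(x')$ be different. We show that $\theta_i(\mathbf h)<\theta_i(\mathbf h')$. Write the scores at $x$ and $x'$ as $v(\cdot)w_i(\cdot,0)$ and $v(\cdot)w_i(\cdot,1)$.

If $\mathbf h'=\bot$, then $\mathbf h$ has positive score at $x$ and score zero at $x'$, so $\theta_i(\mathbf h)=0$. If $\mathbf h=\bot$, then symmetrically $\theta_i(\mathbf h')=1$. In the remaining case,
$$v(\mathbf h)w_i(\mathbf h,0)\ge v(\mathbf h')w_i(\mathbf h',0),\qquad
v(\mathbf h')w_i(\mathbf h',1)\ge v(\mathbf h)w_i(\mathbf h,1).$$
Both left sides are positive. At least one inequality is strict, because the fixed order cannot break one tie in favor of $\mathbf h$ and the other in favor of $\mathbf h'$. Multiplying and cancelling $v(\mathbf h)v(\mathbf h')$ gives
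$$w_i(\mathbf h,0)\,w_i(\mathbf h',1)>w_i(\mathbf h',0)\,w_i(\mathbf h,1),$$
which is equivalent to $\theta_i(\mathbf h)<\theta_i(\mathbf h')$. □

The ranks turn relevance into information about the vote. We then sum the information as in the entropic proof of Chang's inequality [7].

**Lemma 5.** *If $\mathbf S\subseteq\mathbf I$ is independent and each of its members has at most $b$ neighbors in $\mathbf H$, then*
$$\sum_{X\in\mathbf S}\mathcal R(X)^2\le2c^{2b+2}\ln(m+1).$$

*Proof.* Fix a restriction and let $F=f(x)$ for uniform $x$. For a given $i$, let $P_a$ be the distribution of $F$ given $x_i=a$. Changing $x_i$ from $0$ to $1$ either preserves $F$ or raises $\rho_i(F)$ by at least one. Therefore
$$\operatorname{Inf}_i(f)\le\mathbb E_{P_1}[\rho_i]-\mathbb E_{P_0}[\rho_i]\le c^b\operatorname{TV}(P_0,P_1).$$
With $P=(P_0+P_1)/2$, Pinsker's inequality gives
$$\operatorname{MI}(x_i;F)=\tfrac12D(P_0\|P)+\tfrac12D(P_1\|P)\ge\tfrac12\operatorname{TV}(P_0,P_1)^2.$$
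By (4), every restriction thus satisfies $\sum_i\operatorname{Inf}_i(f)^2\le2c^{2b}\ln(m+1)$. Finally, Lemma 3 and Jensen's inequality give $\mathcal R(X_i)^2\le c^2\,\mathbb E[\operatorname{Inf}_i(f)^2]$. □

### 3.2. Bounded treewidth

A graph is *$t$-degenerate* if its vertices can be ordered so that each has at most $t$ earlier neighbors. Graphs of treewidth at most $t$ are $t$-degenerate, as are graphs of maximum degree $t$. Planar graphs are $5$-degenerate. Following [10], we split the variables into independent sets.

**Theorem 6.** *(a) If $G$ is $t$-degenerate, and in particular if its treewidth is at most $t$, then*
$$\sum_{X\in\mathbf I}\mathcal R(X)^2\le4c^{2t+2}\ln(m+1).$$
*Hence at most $8c^{2t+2}k\ln c/\tau^2$ variables are $\tau$-relevant.*

*(b) For all $c\ge2$, $k\ge t\ge1$ and $0<\tau\le1/4$, some query with $k$ explanation variables, cardinality at most $c$ and treewidth at most $t$ has at least $c^{2t}k/(256\,t\tau^2)$ variables that are $\tau$-relevant.*

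*Proof.* (a) Fix a degeneracy order. At most $tk$ intermediate variables are earlier neighbors of an explanation variable. Together they contribute at most $tk$ to the sum.

Among the other intermediate variables, let $\mathbf I_b$ consist of those with exactly $b$ neighbors in $\mathbf H$. All these neighbors are earlier. So $b\le t$, and a member of $\mathbf I_b$ has at most $t-b$ earlier neighbors in $\mathbf I$. Greedy coloring splits $\mathbf I_b$ into $t-b+1$ independent sets. Lemma 5 yields
$$\sum_{X\in\mathbf I}\mathcal R(X)^2\le tk+2\ln(m+1)\sum_{b=0}^t(t-b+1)c^{2b+2}\le tk+\tfrac{32}{9}c^{2t+2}\ln(m+1),$$
where we used $\sum_{j\ge0}(j+1)c^{-2j}\le16/9$. Since $m\ge2^k$, we have $tk\le\frac49c^{2t+2}\ln(m+1)$, which gives the first claim. The second follows from $m+1\le c^{2k}$.

(b) Take $\lfloor k/t\rfloor\ge k/(2t)$ disjoint copies of $\mathcal C(t,n)$, with $n$ as in (3). Add isolated explanation variables, each with a unique most probable value, until there are $k$. The vote is determined separately in each copy, so each copy contributes at least $c^{2t}/(128\tau^2)$ variables that are $\tau$-relevant. □

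### 3.3. Bounded in-degree

We now drop the restriction on treewidth and assume only that the CPTs have bounded size. A variable may then have many neighbors in $\mathbf H$, but most of these adjacencies must be paid for with nodes. Counters turn out to use the available nodes optimally, including the leading constant.

**Theorem 7.** *Fix $c\ge2$ and $d\ge2$. Consider all queries with at most $N$ nodes, at most $k$ explanation variables, cardinality at most $c$ and in-degree at most $d$. As $N/k\to\infty$ with $k\ge\log_cN$, their maximum total relevance is*
$$\Big(2\Big\lfloor\frac{d^2}{4}\Big\rfloor+o(1)\Big)\frac{N}{\log_c(N/k)} .$$
*For every fixed $0<\tau<1$, the same formula gives the maximum number of $\tau$-relevant variables. Both upper bounds hold without the condition $k\ge\log_cN$.*

*Proof.* Put $q=N/k$, $\Lambda=\log_cq$ and $\delta=\lfloor d^2/4\rfloor$.

*Upper bound.* Let $b=\lfloor\Lambda/2-3\log_c\Lambda\rfloor$. Then $c^{2b}\le q/\Lambda^6$, and $b>d$ for large $q$. We distinguish three kinds of intermediate variables.

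First, consider those with more than $b$ neighbors in $\mathbf H$. An edge between $X\in\mathbf I$ and $Y\in\mathbf H$ arises in one of three ways:

- $Y$ is a parent of $X$, which accounts for at most $d$ edges at each $X$;
- $X$ is a parent of $Y$, which accounts for at most $dk$ edges in total;
- $X$ and $Y$ have a common child, which accounts for at most $\max_jj(d-j)=\delta$ edges per child.

The number of variables of this kind is therefore at most
$$\frac{\delta N+dk}{b-d}=(2\delta+o(1))\frac N\Lambda .$$

Second, the degrees in $G$ sum to at most $d(d+1)N$. So $O(N/\Lambda^2)$ variables have degree at least $\Lambda^2$.

Third, the remaining variables can be split into $\lceil\Lambda^2\rceil$ independent sets. By Lemma 5, their squared relevances sum to
$$O(\Lambda^2c^{2b}k)=O(N/\Lambda^4).$$
Their total relevance is $O(N/\Lambda^2)$ by the Cauchy–Schwarz inequality, and $O(N/\Lambda^4)$ of them are $\tau$-relevant. Since every relevance is at most $1$, adding the three contributions proves both upper bounds.

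*Lower bound.* Now let $b=\lceil\Lambda/2+\log_c\Lambda\rceil$, so that $L=c^b$ satisfies $L^2\ge q\Lambda^2$. For large $q$ we have $b\le\Lambda\le\log_cN\le k$. We use $g=\lfloor k/b\rfloor\ge1$ disjoint copies of $\mathcal C(b,n)$. Each may use $N/g$ nodes, where $qb\le N/g\le2qb$.

Within a copy, split the explanation variables into groups of at most $d_1=\lfloor d/2\rfloor$ and the intermediate variables into groups of at most $d_2=\lceil d/2\rceil$. For each pair of groups, one of each type, merge the factors of (1) between them into a single factor. This leaves the vote unchanged and gives in-degree at most $d$. A copy now has at most
$$b+n+b^2+\lceil b/d_1\rceil\lceil n/d_2\rceil$$
nodes. Choose the largest $n$ for which this expression is at most $N/g$. Since $d_1d_2=\delta$, $b\to\infty$ and $b=O(\log q)$, we obtain
$$n=(1+o(1))\frac{\delta N}{gb}=O(q).$$
By the first bound in (2), every intermediate variable has relevance $1-O(\Lambda^{-2})$. There are $gn=(2\delta+o(1))N/\Lambda$ of them, which proves both lower bounds. □

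### 3.4. Discussion

Theorem 7 turns the premise of MFE into a theorem under mild conditions. Suppose that cardinality and in-degree are bounded, that $N=O(|\mathbf I|)$, and that $k=o(|\mathbf I|)$. Then the average intrinsic relevance tends to zero, whatever the CPTs and the evidence are. The condition on $k$ cannot be dropped, as disjoint copies of $\mathcal C(1,1)$ show. Theorem 6 is consistent with the dependence on the explanation set observed in [13], although its constant is too large to be informative for networks of benchmark size.

The upper bounds do not rely on counting assignments uniformly. Draw $(\mathbf h,\mathbf i)$ from the posterior given $\mathbf e$, and redraw $X$ from its conditional distribution given all other variables. Let $\mathcal R'(X)$ be the probability that this changes the vote. The members of an independent set $\mathbf S$ are conditionally independent given all other variables. We may therefore draw the variables outside $\mathbf S$ from the posterior, and then draw $a_i^0,a_i^1$ independently from the conditional distribution of $X_i$. For this restriction, $\mathcal R'(X_i)=\mathbb E[\operatorname{Inf}_i(f)]$. Hence Lemma 5, and with it the upper bounds of Theorems 6 and 7, also holds for $\mathcal R'$.

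## 4. Relevance after Marginalization

Intrinsic relevance is measured with all other intermediate variables instantiated, whereas MFE takes its votes after summing out $\mathbf I^+$. This can make previously irrelevant variables relevant. It also destroys the product form on which Lemma 4 depends.

### 4.1. A bound independent of the network size

In place of Lemma 4 we use the following result, which is proved in the Appendix. It places no restriction on the magnitude or precision of the coefficients.

**Lemma 8.** *There is an absolute constant $C$ with the following property. Let*
$$g(x)=\sum_{j=1}^M\lambda_j\prod_{i=1}^nw_{ij}(x_i),\qquad x\in\{0,1\}^n,$$
*where the $\lambda_j$ are real and the $w_{ij}$ are nonnegative. If $f$ is the indicator of $g\ge0$, then $\sum_i\operatorname{Inf}_i(f)\le CM^{3/2}\sqrt n$.*

A direct application would need one term for each assignment to $\mathbf I^+$, and would give a bound exponential in $s$. A tree decomposition avoids this.

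**Theorem 9.** *There is an absolute constant $C'$ such that, for every query of treewidth at most $t$, every $\mathbf I^+\subseteq\mathbf I$ of size $s\ge1$ and every $0<\tau\le1$, at most*
$$C'(t+1)\,c^{3t+5}\,m^4s/\tau^2$$
*variables $X\in\mathbf I^-$ satisfy $\mathcal R(X\mid\mathbf I^+)\ge\tau$.*

*Proof.* Root a tree decomposition of $G$ of width at most $t$. For each vertex $V$, let $B_V$ be the bag nearest to the root that contains $V$. Set aside the at most $ts$ variables of $\mathbf I^-$ that lie in $B_Y$ for some $Y\in\mathbf I^+$.

Let $X$ be any other variable of $\mathbf I^-$. We claim that all its neighbors in $\mathbf I^+$ lie in a single bag $B_{Y^*}$ with $Y^*\in\mathbf I^+$. This is trivial if there are no such neighbors. Otherwise, let $Y$ be one. The subtrees of bags containing $X$ and $Y$ intersect, so the top bag of one belongs to the other. As $X\notin B_Y$, it follows that $Y\in B_X$ and that $B_Y$ is an ancestor of $B_X$. Choose the neighbor $Y^*\in\mathbf I^+$ for which $B_{Y^*}$ is deepest. For every neighbor $Y\in\mathbf I^+$, the bag $B_{Y^*}$ lies on the path from $B_Y$ to $B_X$, and so contains $Y$. This proves the claim.

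Color $G$ properly with $t+1$ colors. Classify the remaining variables with $\mathcal R(X\mid\mathbf I^+)\ge\tau$ by their color and by $Y^*$. This gives at most $(t+1)s$ classes. Each class $\mathbf S$ is independent, and its neighbors in $\mathbf I^+$ lie in a set $\mathbf Z\subseteq\mathbf I^+$ of size at most $t+1$.

Fix a restriction to $\mathbf S$. No variable of $\mathbf I^+\setminus\mathbf Z$ shares a CPT with a member of $\mathbf S$. After summing out these variables, the score of $\mathbf h$ therefore has the form
$$\sum_{\mathbf z\in\Omega(\mathbf Z)}\lambda(\mathbf h,\mathbf z)\prod_iw_i(\mathbf h,\mathbf z,x_i),\qquad w_i\ge0 .$$
For each of the $\binom{m+1}{2}\le m^2$ pairs of candidates, consider the test whether the earlier candidate scores at least as much as the later one. These tests determine the vote $f$, and each satisfies Lemma 8 with $M=2c^{t+1}$. Thus $\sum_i\operatorname{Inf}_i(f)\le m^2CM^{3/2}\sqrt{|\mathbf S|}$. Lemma 3 now gives
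$$\tau|\mathbf S|\le c\,m^2CM^{3/2}\sqrt{|\mathbf S|},$$
that is, $|\mathbf S|\le8C^2c^{3t+5}m^4/\tau^2$. Summing over the classes and adding $ts$ completes the proof. □

### 4.2. Marginalization can create relevance

We give two constructions, both of treewidth at most $2$.

The *parity chain* has $\pm1$-valued variables $\mathbf I^+=\{Y_1,\dots,Y_s\}$ and one explanation variable $H=Y_{s+1}$. Let $Y_0$ be the constant $1$. For each $j=1,\dots,s+1$, the set $\mathbf I^-$ contains a block of $n$ variables with values $\pm1$, where $n$ is odd. Each variable $X$ of block $j$ has the factor $2^{XY_{j-1}Y_j}$.

The *hidden counter* has binary explanation variables $H_1,\dots,H_k$ and binary variables $\mathbf I^-=\{X_1,\dots,X_n\}$. Define $J$, $\sigma$ and $r$ as in Example 2, in base $2$ and with $L=2^k$. The variables $\mathbf I^+=\{Y_0,\dots,Y_k\}$ have values $1,2,3$. Let
$$A(p)=\begin{pmatrix}p&0&0\\0&p^2&1-p^2\\0&0&1\end{pmatrix},\qquad\text{so that } A(p)A(p')=A(pp').$$
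The factors are as follows:

- on $(Y_{l-1},H_l,Y_l)$, the entry $(Y_{l-1},Y_l)$ of $A(2^{-2^{l-1}H_l})$, for $l=1,\dots,k$;
- on $(X_i,Y_0)$, the value $2^{-X_i}$ if $Y_0=1$, and $1$ otherwise;
- on $Y_0$ the vector $(2^{r+1},1,0)$, and on $Y_k$ the vector $(1,0,1)$.

**Theorem 10.** *Let $0<\tau\le1/4$.*

*(a) For every $s\ge1$ there is a binary query with $k=1$, treewidth at most $2$ and $|\mathbf I^+|=s$, in which at least $(s+1)/(8\tau^2)$ variables satisfy $\mathcal R(X\mid\mathbf I^+)\ge\tau$.*

*(b) For every $k\ge1$ there is a query with $k$ binary explanation variables, cardinality $3$, treewidth at most $2$ and $|\mathbf I^+|=k+1$, in which at least $4^k/(128\tau^2)$ variables satisfy both $\mathcal R(X)=0$ and $\mathcal R(X\mid\mathbf I^+)\ge\tau$.*

*Proof.* (a) In the parity chain, let $\sigma_j$ be the sum of block $j$. The products $Y_{j-1}Y_j$ range freely over $\{\pm1\}^{s+1}$, and their product is $H$. The score of $H=1$ minus that of $H=-1$ is therefore a positive multiple of
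$$\prod_{j=1}^{s+1}\big(2^{\sigma_j}-2^{-\sigma_j}\big).$$
So the vote is $\prod_j\operatorname{sgn}\sigma_j$. A variable changes it exactly when the rest of its block sums to zero, which has probability $\binom{n-1}{(n-1)/2}2^{-(n-1)}\ge1/(2\sqrt n)$. Take the largest odd $n\le1/(4\tau^2)$. It is at least $1/(8\tau^2)$.

(b) In the hidden counter, the matrices multiply to $A(2^{-J})$. Summing out $\mathbf I^+$ gives a score proportional to
$$2^{r+1-\sigma}2^{-J}+1-4^{-J}=1+4^{r-\sigma}-\big(2^{-J}-2^{r-\sigma}\big)^2 .$$
Its unique maximizer is the $J\in\{0,\dots,L-1\}$ nearest to $\sigma-r$. This is the vote of Example 2. With $n$ as in (3), at least $4^k/(128\tau^2)$ variables thus satisfy $\mathcal R(X_i\mid\mathbf I^+)\ge\tau$. Before marginalization, $X_i$ occurs in just one factor, which is positive and contains no explanation variable. Hence $\mathcal R(X_i)=0$. □

### 4.3. Discussion

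For fixed $\tau$, Theorem 6 allows only $O(k)$ relevant variables in the hidden counter. Summing out $k+1$ variables raises this number to order $4^k$. Intrinsic relevance can therefore greatly understate the sensitivity of the votes that MFE collects for a given partition. Theorem 9 limits the damage: with treewidth, cardinality, $k$, $s$ and $\tau$ fixed, enlarging the network cannot make the number of relevant variables grow without bound.

## 5. Conclusion

We have shown that the scarcity of relevant variables, on which MFE relies, follows from the structure of the query. For bounded treewidth and cardinality, the number of variables above a fixed relevance threshold is at most linear in the number of explanation variables. For bounded in-degree and cardinality, they form a vanishing fraction of the network when $k=o(N)$, and we determined the worst-case fraction asymptotically for $k\ge\log_cN$.

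These results do not guarantee that MFE is accurate or that few samples suffice. In the binary counter $\mathcal C(1,n)$ with odd $n$, for instance, all relevances tend to zero while the votes split evenly. Two quantitative gaps also remain. For fixed cardinality, the bounds in Theorem 6 differ by a factor $O(t)$. After marginalization, Theorems 9 and 10 place the optimal exponent of $m$ between $2$ and $4$.

## Appendix: Signs of short sums of products have low influence

We prove Lemma 8. Descartes' rule of signs has been used before to bound the number of terms needed to represent parity [2]. We use a discrete form of the related Budan–Fourier sign count, which takes over the role of the ranks in Lemma 4.

We need two standard facts about a nonempty family $\mathcal A$ of subsets of $\{1,\dots,n\}$ whose VC dimension is at most $v$, where $v\ge1$ (see [6] and [20, Section 8.3]). The Sauer–Shelah lemma gives $|\mathcal A|\le(\mathrm en/v)^v$ for $n\ge v$. Dudley's bound states that, for independent uniform signs $\varepsilon_i$ and an absolute constant $C_0$,
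$$\mathbb E\max_{A\in\mathcal A}\sum_{i\in A}\varepsilon_i\le C_0\sqrt{vn}. \tag{5}$$

*Proof of Lemma 8.*

*General position.* Add a small positive constant to $g$, so that $g$ never vanishes on the cube and $f$ is unchanged. This adds one term and so at most doubles $M$. We keep writing $M$ for the number of terms. Small perturbations of the coefficients now preserve $f$. We may thus assume that all $w_{ij}$ are positive and that, for each $i$, the ratios
$$\gamma_{ij}=w_{ij}(1)/w_{ij}(0),\qquad j=1,\dots,M,$$
are distinct. Let $u(x)\in\mathbb R^M$ be the vector of the $M$ terms of $g(x)$. Define linear forms
$$D_{i,p}(u)=\sum_{j=1}^Mu_j\prod_{l=1}^p(\gamma_{ij}-\gamma_{il}),\qquad p=0,\dots,M.$$
Then $D_{i,0}(u(x))=g(x)$ and $D_{i,M}=0$. For $p<M$, the coefficient of $u_M$ is nonzero. After perturbing $\lambda_M$, we may therefore assume that $D_{i,p}(u(x))\ne0$ for all $i$, all $x$ and all $p<M$.

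*A monotone sign count.* Let $V_i(x)$ be the number of sign changes in the sequence
$$D_{i,0}(u(x)),\ \dots,\ D_{i,M-1}(u(x)).$$
Let $x'$ arise from $x$ by changing $x_i$ from $0$ to $1$. Then $u_j(x')=\gamma_{ij}u_j(x)$, and consequently
$$D_{i,p}(u(x'))=\gamma_{i,p+1}\,D_{i,p}(u(x))+D_{i,p+1}(u(x)),\qquad p<M. \tag{6}$$
Pass from the sequence for $x$ to the sequence for $x'$ by updating the entries one at a time, from left to right. The last entry keeps its sign, since $D_{i,M}=0$. By (6), any other entry changes sign only if it disagreed with its right neighbor and now agrees with it. Such an update removes one sign change on the right and creates at most one on the left. Hence $V_i(x')\le V_i(x)$.

If $f(x')\ne f(x)$, then the first entry changes sign. It has no left neighbor, so in this case $V_i(x')<V_i(x)$. With $\varepsilon_i=(-1)^{x_i}$ we conclude that
$$\operatorname{Inf}_i(f)\le\mathbb E[V_i\mid x_i=0]-\mathbb E[V_i\mid x_i=1]=2\,\mathbb E[\varepsilon_iV_i(x)]. \tag{7}$$

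*Summing over the variables.* For $0\le p\le M-2$ and $u\in\mathbb R^M$, let $A_p(u)$ be the set of indices $i$ for which exactly one of $D_{i,p}(u)$ and $D_{i,p+1}(u)$ is positive. Then $V_i(x)$ is the number of $p$ with $i\in A_p(u(x))$.

For each $p$, the family $\{A_p(u):u\in\mathbb R^M\}$ has VC dimension less than $5M$. To see this, fix $5M$ indices. The trace of $A_p(u)$ on them is determined by which of $10M$ fixed linear forms are positive at $u$. Any $M+1$ forms on $\mathbb R^M$ are linearly dependent, so these positivity patterns have VC dimension at most $M$. There are thus at most $(10\mathrm e)^M<2^{5M}$ patterns, and the indices are not shattered.

Combining (7) and (5), we obtain
$$\sum_i\operatorname{Inf}_i(f)\le2\sum_{p=0}^{M-2}\mathbb E\max_{u\in\mathbb R^M}\sum_{i\in A_p(u)}\varepsilon_i\le2C_0M\sqrt{5Mn}. \qquad\square$$
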